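# Balanced Truncation Squares the Error of a Long Autoregression in Closed-Loop System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to identify a system from closed-loop data is to fit an autoregression with a long horizon $p$ and then reduce its order. Non-asymptotic analyses usually treat the reduction as a source of additional error. This work asks how much of the error of the autoregression survives it. For the REDAR algorithm of Lee and Lamperski, we show that only its square survives, apart from a parametric term that does not depend on the horizon. Let $\rho$ bound the poles of the Kalman filter and of the whitening filter of the data. With $T$ samples, reduction improves the bound on the excess prediction error from order $p/T+\rho^{2p}$ to order $1/T+(p/T+\rho^{2p})^2$. This holds for horizons up to order $T/\log^4T$, including horizons chosen from the data. The parametric rate is therefore attained from half of the usual logarithmic horizon up to $\sqrt T$. Beyond $\sqrt T$, truncation creates an explicit bias of order $p/T$, which is nonzero for almost every closed loop with a controller in innovation form. For first-order plants, we show that both ends of the range are sharp.

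## I. Introduction

Data for system identification must often be collected while a controller is running. Feedback correlates the inputs with past noise, and a standard remedy is to identify the one-step predictor in two stages [2]–[4]. First, a vector autoregression with exogenous inputs (VARX model) of horizon $p$ is fit to $T$ samples. It is then reduced to a low-order state-space model. Lee and Lamperski [1] gave a non-asymptotic analysis of one such method, which they call REDAR. Its second stage is balanced truncation with a tolerance $\phi$.

The first stage has an error of order $\sqrt{p/T}+\rho^p$, where $\rho<1$ bounds the poles of the Kalman filter. In [1], the cost of the second stage is added to the error of the first. However, the true predictor has low order and the estimation error does not, so reduction ought to remove some of that error. We ask how much remains. The answer determines which horizons can be used.

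Most non-asymptotic results for two-stage methods pass the regression error through a Lipschitz bound for the realization step [5]–[8]. The final bound is then no smaller than $\sqrt{p/T}+\rho^p$. The closest exception is the work of H. Lee [9], who denoises an impulse response by a multiscale singular value decomposition. That method obtains logarithmic dependence on the horizon for white open-loop inputs and no process noise. Its truncation error enters at first order, and the bound in [9] for a state-space realization is still of order $\sqrt{p/T}$. For the closed-loop regression alone, the rate $\sqrt{p/T}+\rho^p$ was recently proved under weak moment conditions when $p^2\log p=o(T)$ [10].

Asymptotic theory gives root-$T$ limits for long autoregressions and their reductions, but on a narrow range of horizons. It assumes $\sqrt T\rho^p\to0$, together with polylogarithmic growth of $p$ [3], [12] or growth slower than $T^{1/3}$ [11], [13]. Data-dependent horizons obeying rate conditions are treated in [14]. That model reduction can lower asymptotic variance is also known [15], [16].

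Our contribution is a non-asymptotic second-order expansion of REDAR. Its leading term is a martingale average that does not involve $p$ or $\phi$, and its remainder is quadratic in the first-stage error. When the controller is no slower than the Kalman filter, the conditions for a root-$T$ limit become $\sqrt T\rho^{2p}\to0$ and $p=o(\sqrt T)$. We show that neither exponent can be improved.

Several ideas are borrowed. A link between balanced truncation and $\mathcal H_2$ interpolation conditions, when the discarded singular values are negligible, appears in [17]. Perturbation series for singular subspaces of Hankel matrices appear in [18]. Our treatment of the finite horizon adapts the Aubin–Nitsche duality argument [19], whose statistical counterpart is the product bias of series estimators [20]. A bias of order $p/T$ is familiar from two-step estimation with many covariates [21].

Section II states the main result and Section III proves it. Section IV derives the bias at long horizons. Section V determines the exact order of the error for first-order plants.

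## II. Problem and Results

### A. Notation and Terminology

Bold symbols are random, and $q$ is the forward shift. We identify a matrix function on the unit circle with its series $G=\sum_kG_kz^{-k}$ and with the filter $G(q)$. The series $[G]_{\le p}$ keeps the terms with $1\le k\le p$, and $[G]_{>p}$ keeps those with $k>p$. We use

$$\langle F,G\rangle=\sum_k\mathrm{Tr}(F_kG_k^\top),\qquad \|G\|_2^2=\langle G,G\rangle,\qquad \|G\|_1=\sum_k\|G_k\|_F,$$

and $\|G\|_\infty=\sup_\omega\|G(e^{j\omega})\|$. The norm $\|\cdot\|_1$ dominates the other two, and $\|G\|_2\le\sqrt m\|G\|_\infty$ if $G$ has $m$ rows. Integrals over frequency are normalized to total mass one. Adjoints are marked by $*$ and pseudoinverses by $+$. For a random quantity, $\|\mathbf x\|_{L^r}=(\mathbb E\|\mathbf x\|^r)^{1/r}$.

The constant $c$ may change from line to line. It and the constants in $O(\cdot)$ depend only on the closed loop and on the numbers $\rho,\tau,\alpha$ introduced below. They never depend on $T$, $\phi$, or the horizon.

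### B. Problem Setup

The plant and controller are those of [1]:

$$\begin{aligned}
\mathbf x_{t+1}&=A\mathbf x_t+B\mathbf u_t+K\mathbf e_t,&\mathbf y_t&=C\mathbf x_t+\mathbf e_t,\\
\mathbf s_{t+1}&=A^F\mathbf s_t+B_1^F\mathbf y_t+B_2^F\mathbf v_t,\quad&\mathbf u_t&=C^F\mathbf s_t+D_1^F\mathbf y_t+D_2^F\mathbf v_t.
\end{aligned}$$

Here $\mathbf e_t\in\mathbb R^{n_y}$ and $\mathbf v_t\in\mathbb R^{n_u}$ are independent Gaussian white noises with covariances $\Psi\succ0$ and $I$, and $D_2^F$ is invertible. Set $\mathbf z_t=[\mathbf u_t^\top\ \mathbf y_t^\top]^\top\in\mathbb R^{n_z}$. We make three assumptions.

- **A1.** The closed loop is stable and stationary. The plant may be unstable.
- **A2.** The matrix $\tilde A=A-KC$ is stable. The Kalman filter $H^\star=C(zI-\tilde A)^{-1}[B\ K]$ has McMillan degree $n\ge1$ and Hankel singular values $\sigma_1\ge\dots\ge\sigma_n>0$.
- **A3.** The spectral density $\Phi$ of $\mathbf z$ satisfies $\Phi\succeq\mu I$ for some $\mu>0$.

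Assumption A3 is the usual informativity condition, and is additional to those of [1]. It gives a factorization $\Phi^{-1}=W^*W$ with $W$ and $W^{-1}$ rational, causal, and stable. Fix $0<\rho\le\tau<1$ such that the poles of $H^\star$ lie in $|z|<\rho$ and the poles of $W$ lie in $|z|<\tau$.

We say that the controller is in *innovation form* if $\tilde A^F=A^F-B_2^F(D_2^F)^{-1}C^F$ is stable. In that case A3 is automatic. We may take $W$ to be the map $\mathbf z\mapsto(\Psi^{-1/2}\mathbf e,\mathbf v)$, whose poles are poles of $H^\star$ or eigenvalues of $\tilde A^F$. Thus $\tau=\rho$ is allowed if those eigenvalues lie in $|z|<\rho$, and in particular for static feedback.

### C. The Prediction Error of the Reduced Model

**Algorithm 1 (REDAR [1]).** The inputs are $\mathbf z_{1-p},\dots,\mathbf z_T$, a horizon $p$, and numbers $\alpha,\phi>0$.

1. Let $\mathbf H^A$ minimize $\sum_{t=1}^T\|\mathbf y_t-G(q)\mathbf z_t\|^2+\alpha\|G\|_2^2$ over filters $G=[G]_{\le p}$.
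2. Let $\mathbf H^R$ be a balanced truncation of $\mathbf H^A$ with $\|\mathbf H^A-\mathbf H^R\|_\infty\le\phi$.
3. Read the estimates of $A,B,C,K$ from a realization of $\mathbf H^R$.

The order in step 2 is left open in [1]. We take the lowest order that passes the test.

Put $\|G\|_\Phi^2=\langle G\Phi,G\rangle=\mathbb E\|G(q)\mathbf z_t\|^2$. Since $\mathbf y_t=H^\star(q)\mathbf z_t+\mathbf e_t$, the excess error of $\hat{\mathbf y}_t=\mathbf H^R(q)\mathbf z_t$ on an independent stationary trajectory is

$$\mathcal E=\mathbb E\|\mathbf y_t-\hat{\mathbf y}_t\|^2-\mathrm{Tr}\,\Psi=\mathbb E\|\mathbf H^R-H^\star\|_\Phi^2.$$

To describe the leading term, take a minimal realization $(A_0,B_0,C_0)$ of $H^\star$ and let $R=(zI-A_0)^{-1}$. The derivatives

$$\mathrm dH(\dot A,\dot B,\dot C)=C_0R\dot ARB_0+C_0R\dot B+\dot CRB_0$$

form the tangent space $\mathcal T$ to the systems of order $n$ at $H^\star$. It has dimension $n(n_y+n_z)$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$ for $\langle\cdot,\cdot\rangle$, and let $\mathcal F$ be an orthonormal basis of $\mathcal T$. Define

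$$F^\sharp=[FW^*]_{>0}W,\qquad \mathbf L_T=\sum_{F\in\mathcal F}\Big(\frac1T\sum_{t=1}^T\mathbf e_t^\top F^\sharp(q)\mathbf z_t\Big)F.$$

This is an average of stationary ergodic martingale differences. Hence $\sqrt T\mathbf L_T$ has a centered Gaussian limit, and $\mathcal V=T\,\mathbb E\|\mathbf L_T\|_\Phi^2$ does not depend on $T$.

**Theorem 1.** *There are constants $c_0,c$ with the following property. Let $T\ge3$ and $1\le p_1\le p_2$, and suppose that*

$$c_0\big(\sqrt{p_2/T}\,\log^2T+\rho^{p_1}\big)\le\phi\le\sigma_n/2.\tag{1}$$

*Run Algorithm 1 with any horizon in $[p_1,p_2]$, which may depend on the data. Set*

$$\beta_\rho=\sqrt{p_2/T}+\rho^{p_1},\qquad \beta_\tau=\sqrt{p_2/T}+\tau^{p_1}.$$

*Then $\mathbf H^R$ has order $n$ with probability at least $1-c/T$, and*

$$\big(\mathbb E\|\mathbf H^R-H^\star-\mathbf L_T\|_\infty^4\big)^{1/4}\le c\,\beta_\rho\beta_\tau.\tag{2}$$

*Consequently,*

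$$\big|\sqrt{\mathcal E}-\sqrt{\mathcal V/T}\big|\le c\,\beta_\rho\beta_\tau,\qquad\text{where}\quad 0<\mathcal V\le\frac{\|\Phi\|_\infty}{\mu}\|\Psi\|\,n(n_y+n_z).$$

For a fixed horizon $p$, the boundedness of $p\tau^{2p}$ gives

$$\mathcal E\le c\Big(\frac1T+\frac{p^2}{T^2}+(\rho\tau)^{2p}\Big).$$

The tolerance $\phi$ does not appear in this bound. If $\tau=\rho$, $\sqrt T\rho^{2p_1}\to0$, and $p_2=o(\sqrt T)$, then $\sqrt T(\mathbf H^R-H^\star)$ has the same Gaussian limit for every rule that selects the horizon from $[p_1,p_2]$. In this range, $\phi=1/\log T$ satisfies (1) for large $T$, so neither $n$ nor $\sigma_n$ needs to be known.

## III. Proof of Theorem 1

Subsection III-A shows that balanced truncation acts on a small error as the projection $\Pi$, up to a quadratic remainder. Subsection III-B controls the sample covariances. These bounds are used for the whole VARX error in Subsection III-C and for its projection in Subsection III-D. Subsection III-E combines the results.

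### A. Decomposition

The Hankel operator of $G$ is the block matrix $[G_{i+i'+1}]_{i,i'\ge0}$ acting on square-summable sequences. Its norm is at most $\|G\|_\infty$. Let $S$ be the right shift on such sequences, and let $\iota$ insert a vector in position zero. Every Hankel operator $E$ satisfies $S^*E=ES$.

Factor the Hankel operator of $H^\star$ as $\mathsf H=\mathcal O\mathcal C$, using the observability and controllability operators of $(A_0,B_0,C_0)$. Set

$$P_y=I-\mathcal O\mathcal O^+,\qquad P_z=I-\mathcal C^+\mathcal C,\qquad \mathsf R=(\mathsf H^+)^*.$$

For bounded operators $M_y,M_z$, define $\mathcal B(M_y,M_z)=\mathrm dH(\dot A,\dot B,\dot C)$, where

$$\begin{aligned}
\dot A&=\mathcal O^+(S^*P_yM_y\mathsf R+\mathsf RM_zP_zS)\,\mathcal C^+,\\
\dot B&=\mathcal O^+\mathsf RM_zP_z\iota,\qquad \dot C=\iota^*P_yM_y\mathsf R\,\mathcal C^+.
\end{aligned}\tag{3}$$

These matrices transform like $(A_0,B_0,C_0)$, so $\mathcal B$ does not depend on the state coordinates.

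**Lemma 1.** *Let $\Delta$ be rational, stable, and strictly proper, with Hankel operator $E$. Put $\epsilon=\|\Delta\|_\infty$, $\delta=\|\Delta\|_2$, and $\eta=\sum_k\rho^k\|\Delta_k\|$. If $\epsilon$ is below a sufficiently small constant, the order-$n$ balanced truncation $\hat H$ of $H^\star+\Delta$ is unique and satisfies*

$$\|\hat H-H^\star-\Pi\Delta-\mathcal B(EE^*,E^*E)\|_\infty\le c(\eta\delta+\epsilon\delta^2),\tag{4}$$

$$\|\hat H-H^\star-\Pi\Delta\|_\infty\le c\,\delta^2.\tag{5}$$

*Proof.* Note that $\eta=O(\delta)$ and $\delta=O(\epsilon)$. Write $\zeta=\eta\delta+\epsilon\delta^2$. Take a singular value decomposition $\mathsf H=U\Sigma V^*$, and use the coordinates in which $\mathcal O=U$ and $\mathcal C=\Sigma V^*$. Then

$$S^*U=UA_0,\qquad A_0=\Sigma V^*SV\Sigma^{-1},\qquad B_0=\Sigma V^*\iota,\qquad C_0=\iota^*U.$$

Call $U,V,\iota,SU,SV$, and their images under $P_y$ or $P_z$, *localized*. Their $i$th blocks are $O(\rho_1^i)$ for some $\rho_1<\rho$. Each block row and block column of $E$ has norm at most $\delta$, and $k\rho_1^k=O(\rho^k)$. So for localized $Z,Z'$ of compatible sizes,

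$$\|EZ\|+\|E^*Z'\|\le c\delta,\qquad \|Z'^*EZ\|\le c\eta.\tag{6}$$

Let $M=(\mathsf H+E)(\mathsf H+E)^*$. Its top $n$ eigenvalues are at least $(\sigma_n-\epsilon)^2$, and the rest are at most $\epsilon^2$. Let $\hat U$ contain orthonormal eigenvectors for the top $n$. Since

$$P_yM=(P_yEV\Sigma+P_yEE^*U)U^*+P_yEE^*P_y,$$

we have $(\sigma_n-\epsilon)^2\|P_y\hat U\|\le c\delta+\epsilon^2\|P_y\hat U\|$. For small $\epsilon$, the range of $\hat U$ is therefore the range of $Y=U+X$, where $U^*X=0$ and $\|X\|\le c\delta$.

Write $MY=Y\Lambda$. Applying $U^*$ and $P_y$ gives

$$\Lambda=\Sigma^2+O(\eta+\delta^2),\qquad X\Lambda=P_yEV\Sigma+P_yEE^*(U+X).$$

Together with (6), these imply, for localized $Z$,

$$\begin{aligned}
X&=EV\Sigma^{-1}+O(\eta+\epsilon\delta),\\
Z^*X&=Z^*P_yEV\Sigma^{-1}+Z^*P_yEE^*U\Sigma^{-2}+O(\zeta).
\end{aligned}\tag{7}$$

The observability operator of a balanced realization consists of scaled left singular vectors of the Hankel operator. Up to a diagonal similarity, the truncation is thus $(\hat U^*S^*\hat U,\ \hat U^*(\mathsf H+E)\iota,\ \iota^*\hat U)$. In the basis $Y$, it becomes

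$$\begin{aligned}
\hat A_0&=(I+X^*X)^{-1}(A_0+U^*S^*X+X^*S^*X),\\
\hat B_0&=(I+X^*X)^{-1}(B_0+U^*E\iota+X^*E\iota),\qquad \hat C_0=C_0+\iota^*X.
\end{aligned}$$

Here we used $X^*S^*U=0$ and $X^*\mathsf H=0$. Substitute (7), and use $S^*E=ES$, $V\Sigma^{-1}A_0=VV^*SV\Sigma^{-1}$, and $V\Sigma^{-1}B_0=VV^*\iota$. Up to errors $O(\zeta)$,

$$\begin{aligned}
\hat A_0-A_0&=U^*S^*P_yEV\Sigma^{-1}+U^*S^*P_yEE^*U\Sigma^{-2}+\Sigma^{-1}V^*E^*EP_zSV\Sigma^{-1},\\
\hat B_0-B_0&=U^*E\iota+\Sigma^{-1}V^*E^*EP_z\iota,\\
\hat C_0-C_0&=\iota^*P_yEV\Sigma^{-1}+\iota^*P_yEE^*U\Sigma^{-2}.
\end{aligned}\tag{8}$$

The terms linear in $E$ are $O(\eta)$. The quadratic terms are $O(\delta^2)$, and they equal (3) with $M_y=EE^*$ and $M_z=E^*E$. Near a stable realization, the transfer function is a smooth function of the matrices in the norm $\|\cdot\|_\infty$. Since $(\eta+\delta^2)^2=O(\zeta)$, Taylor's theorem gives (4) and (5) with a bounded linear map $\mathcal L$ in place of $\Pi$.

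It remains to identify $\mathcal L$. Comparing coefficients gives

$$\langle\Delta,\mathrm dH(\dot A,\dot B,\dot C)\rangle=\mathrm{Tr}(\dot A^\top U^*S^*EV\Sigma)+\mathrm{Tr}(\dot B^\top U^*E\iota)+\mathrm{Tr}(\dot C^\top\iota^*EV\Sigma).$$

If $\Delta\perp\mathcal T$, then $U^*S^*EV$, $U^*E\iota$, and $\iota^*EV$ vanish. Since $I=\iota\iota^*+SS^*$, so does

$$U^*EV=C_0^\top\iota^*EV+A_0^\top U^*S^*EV.$$

All linear terms in (8) then vanish, so $\mathcal L\Delta=0$.

Now let $F=\mathrm dH(\dot A,\dot B,\dot C)\in\mathcal T$. For small $s$, the system $(A_0+s\dot A,B_0+s\dot B,C_0+s\dot C)$ is its own order-$n$ truncation. The expansion gives $sF=s\mathcal LF+O(s^2)$, so $\mathcal LF=F$. Thus $\mathcal L=\Pi$. ∎

### B. Convergence of Empirical Means

For $k,l\ge1$, define the centered matrices

$$\mathbf N_l=\frac1T\sum_{t=1}^T\mathbf e_t\mathbf z_{t-l}^\top,\qquad \mathbf Q_{k,l}=\frac1T\sum_{t=1}^T\mathbf z_{t-k}\mathbf z_{t-l}^\top-\Phi_{l-k}.$$

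Let $\mathbf N$ be the formal series with coefficients $\mathbf N_l$, and let $\mathbf Q(G)$ be the one with coefficients $\sum_kG_k\mathbf Q_{k,l}$. Write $\mathrm{Fej}_m(\theta)=m^{-1}|\sum_{k=1}^me^{jk\theta}|^2$ for the Fejér kernel.

We use Gaussian hypercontractivity [22, Ch. 5]: a real centered quadratic form $\mathbf X$ in jointly Gaussian variables of mean zero satisfies $\|\mathbf X\|_{L^r}\le(r-1)\|\mathbf X\|_{L^2}$ for $r\ge2$.

**Lemma 2.** *Let $\mathbf a_t$ and $\mathbf b_t$ be obtained by applying complex scalar finite impulse responses $f$ and $g$ to components of $\mathbf z$ or $\mathbf e$. For $r\ge2$,*

$$\Big\|\frac1T\sum_{t=1}^T\big(\mathbf a_t\bar{\mathbf b}_t-\mathbb E[\mathbf a_t\bar{\mathbf b}_t]\big)\Big\|_{L^r}^2\le\frac{cr^2}T\iint|f(\nu)|^2\,\mathrm{Fej}_T(\nu-\omega)\,|g(\omega)|^2\,d\nu\,d\omega.$$

*In particular, $\|\mathbf N_l\|_{L^r}$ and $\|\mathbf Q_{k,l}\|_{L^r}$ are at most $cr/\sqrt T$.*

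*Proof.* Write the average as a quadratic form in a standard Gaussian vector. Its variance is at most twice the squared Frobenius norm of the matrix of the form. This bound equals

$$\frac2{T^2}\sum_{s,t=1}^T\mathbb E[\mathbf a_t\bar{\mathbf a}_s]\,\overline{\mathbb E[\mathbf b_t\bar{\mathbf b}_s]}=\frac2T\iint\Phi_{\mathbf a}(\nu)\,\mathrm{Fej}_T(\nu-\omega)\,\Phi_{\mathbf b}(\omega)\,d\nu\,d\omega.$$

The spectral densities satisfy $\Phi_{\mathbf a}\le c|f|^2$ and $\Phi_{\mathbf b}\le c|g|^2$. Apply hypercontractivity to the real and imaginary parts. ∎

The tail of the Kalman filter will be handled through

$$\mathbf g_1=\sum_{k>l\ge1}\|H_k^\star\|_F\|\mathbf Q_{k,l}\|_F,$$

which satisfies $\|\mathbf g_1\|_{L^r}\le cr/\sqrt T$ by Lemma 2.

**Lemma 3.** *There is an event $\mathcal G$ of probability at least $1-cT^{-18}$ on which $\mathbf g_1\le c\log T/\sqrt T$ and, for every $p\le T$ and every $D=[D]_{\le p}$,*

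$$\|[\mathbf N]_{\le p}\|_\infty\le c\sqrt{p/T}\,\log T,$$

$$\|[\mathbf Q(D)]_{\le p}\|_s\le c\sqrt{p/T}\,\log^2T\,\|D\|_s\qquad(s=2,\infty).$$

*Proof.* Define $\mathbf K_p(\nu,\omega)=\sum_{k,l=1}^pe^{jk\nu}\mathbf Q_{k,l}e^{-jl\omega}$. Then

$$[\mathbf Q(D)]_{\le p}(\omega)=\int D(\nu)\mathbf K_p(\nu,\omega)\,d\nu,\qquad \mathbf K_p(\nu,\omega)^*=\mathbf K_p(\omega,\nu).$$

By the triangle inequality for $s=\infty$ and the Schur test for $s=2$, both operator norms are at most $\sup_\omega\int\|\mathbf K_p(\nu,\omega)\|\,d\nu$.

Lemma 2 gives

$$\|\mathbf K_p(\nu,\omega)\|_{L^r}^2\le\frac{cr^2p^2}T(\mathrm{Fej}_p*\mathrm{Fej}_T*\mathrm{Fej}_p)(\nu-\omega).$$

For $0<h\le3$ and $|\theta|\le\pi$, the Poisson kernel of radius $e^{-h}$ is comparable to $h/(h^2+\theta^2)$. For $h=1/m$, it dominates $\mathrm{Fej}_m$ up to an absolute constant. Radii multiply under convolution, and $2/p+1/T\le3/p$. The triple convolution at $\theta$ is therefore at most $cp/(1+p^2\theta^2)$. Minkowski's inequality now gives, for each $\omega$,

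$$\Big\|\int\|\mathbf K_p(\nu,\omega)\|\,d\nu\Big\|_{L^r}\le cr\sqrt{p/T}\,\log(2p).$$

Lemma 2 also gives $\|[\mathbf N]_{\le p}(\omega)\|_{L^r}\le cr\sqrt{p/T}$.

Both $\mathbf K_p(\cdot,\omega)$ and $[\mathbf N]_{\le p}(\omega)$ are trigonometric polynomials in $\omega$ of degree at most $p$, with values in a normed space. By Bernstein's inequality, their suprema are at most twice their maxima over $7p$ equally spaced points. Take $r=20\log T$. Each variable exceeds $e$ times its $L^r$ bound with probability at most $T^{-20}$. A union bound over $\mathbf g_1$ and the $O(T^2)$ pairs of horizons and grid points completes the proof. ∎

### C. Error of the VARX Model

Assume (1) with $c_0$ sufficiently large. In particular, $p_2\le T$. For a horizon $p\in[p_1,p_2]$, put

$$\boldsymbol\Delta=\mathbf H^A-H^\star=\mathbf D-H^{\rm Tail},\qquad \mathbf D=[\boldsymbol\Delta]_{\le p},\qquad H^{\rm Tail}=[H^\star]_{>p}.$$

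The normal equations of step 1 are

$$[\boldsymbol\Delta\Phi]_{\le p}=[\mathbf N-\mathbf Q(\boldsymbol\Delta)]_{\le p}-\frac\alpha T\mathbf H^A.\tag{9}$$

**Lemma 4.** *There is a random variable $\mathbf g_2$ with $\|\mathbf g_2\|_{L^8}\le c\beta_\rho$ such that, on $\mathcal G$ and for all $p\in[p_1,p_2]$,*

$$\|\boldsymbol\Delta\|_2\le\mathbf g_2,\qquad \|\boldsymbol\Delta\|_\infty\le c\big(\sqrt{p/T}\,\log T+\rho^p\big).$$

*Proof.* Rewrite (9) as

$$[\mathbf D\Phi]_{\le p}=[\mathbf N]_{\le p}-\Big([\mathbf Q(\mathbf D)]_{\le p}+\frac\alpha T\mathbf D\Big)+\mathbf R,\tag{10}$$

where $\mathbf R=[H^{\rm Tail}\Phi+\mathbf Q(H^{\rm Tail})-\frac\alpha TH^\star]_{\le p}$. This term satisfies

$$\|\mathbf R\|_1\le c(\|H^{\rm Tail}\|_1+1/T)+\mathbf g_1.$$

For every $D=[D]_{\le p}$,

$$\mu\|D\|_2\le\|[D\Phi]_{\le p}\|_2,\qquad \mu\|D\|_\infty\le\|[D\Phi]_{\le p}\|_\infty+c\|D\|_2.\tag{11}$$

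The first inequality follows by pairing with $D$. For the second, use $\mu\|D\|_\infty\le\|D\Phi\|_\infty$ and

$$\|D\Phi-[D\Phi]_{\le p}\|_1\le\max_k\|D_k\|_F\sum_m|m|\|\Phi_m\|.$$

On $\mathcal G$, Lemma 3 and (1) bound the term in parentheses in (10) by $\frac\mu2\|\mathbf D\|_s$, for $s=2,\infty$. Absorbing it into the left side of (11), first for $s=2$ and then for $s=\infty$, gives

$$\|\boldsymbol\Delta\|_s\le c\big(\|[\mathbf N]_{\le p}\|_s+\mathbf g_1+\|H^{\rm Tail}\|_1+1/T\big).\tag{12}$$

For $s=\infty$, apply Lemma 3. For $s=2$, take

$$\mathbf g_2=c\big(\|[\mathbf N]_{\le p_2}\|_2+\mathbf g_1+\rho^{p_1}+1/T\big)$$

and apply Lemma 2. ∎

### D. Error Along the Tangent Space

**Lemma 5.** *The $L^4$ norm of $\mathbf 1_{\mathcal G}\max_{p_1\le p\le p_2}\|\Pi\boldsymbol\Delta-\mathbf L_T\|_\infty$ is at most $c\beta_\rho\beta_\tau$.*

*Proof.* Fix $F\in\mathcal F$. The coefficients of $F$, and hence those of $[FW^*]_{>0}$, decay at a geometric rate below $\rho$. Those of $W$ decay at a rate below $\tau$. Thus $\|F_l^\sharp\|_F\le c\tau^l$.

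If $G$ is strictly causal, then so is $GW^{-1}$. Since $\Phi W^*=W^{-1}$,

$$\langle G\Phi,F^\sharp\rangle=\langle GW^{-1},[FW^*]_{>0}\rangle=\langle GW^{-1},FW^*\rangle=\langle G,F\rangle.\tag{13}$$

The coordinate of $\mathbf L_T$ along $F$ is $\langle\mathbf N,F^\sharp\rangle$. Apply (13) to $\boldsymbol\Delta$, and use (9) on the first $p$ lags:

$$\begin{aligned}
\langle\boldsymbol\Delta-\mathbf L_T,F\rangle={}&\langle\boldsymbol\Delta\Phi,[F^\sharp]_{>p}\rangle-\langle\mathbf Q(\mathbf D),[F^\sharp]_{\le p}\rangle\\
&-\langle\mathbf N,[F^\sharp]_{>p}\rangle+\langle\mathbf Q(H^{\rm Tail}),[F^\sharp]_{\le p}\rangle-\frac\alpha T\langle\mathbf H^A,F^\sharp\rangle.
\end{aligned}\tag{14}$$

Define

$$\mathbf g_3=\sum_{l\ge1}\tau^l\Big(\sum_{k=1}^{p_2}\|\mathbf Q_{k,l}\|_F^2\Big)^{1/2}.$$

Lemma 2 gives $\|\mathbf g_3\|_{L^8}\le c\sqrt{p_2/T}$. On $\mathcal G$, the five terms in (14) are bounded, uniformly in $p$, by constant multiples of

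$$\mathbf g_2\tau^{p_1},\qquad \mathbf g_2\mathbf g_3,\qquad \sum_{l>p_1}\tau^l\|\mathbf N_l\|,\qquad \sum_{k>p_1,\,l\ge1}\rho^k\tau^l\|\mathbf Q_{k,l}\|,\qquad \frac1T.$$

Their $L^4$ norms are at most constant multiples of

$$\beta_\rho\tau^{p_1},\qquad \beta_\rho\sqrt{p_2/T},\qquad \tau^{p_1}/\sqrt T,\qquad \rho^{p_1}/\sqrt T,\qquad 1/T.\tag{15}$$

Each is at most $\beta_\rho\beta_\tau$. Sum over the finite basis $\mathcal F$. ∎

### E. Order Selection and the Final Bound

On $\mathcal G$, Lemma 4 and (1) give $\epsilon=\|\boldsymbol\Delta\|_\infty\le c\phi/c_0$. For large $c_0$, Lemma 1 applies and $\epsilon<\sigma_n/2$.

A system of order less than $n$ has a Hankel operator of rank less than $n$. Its $\mathcal H_\infty$ distance from $\mathbf H^A$ is therefore at least $\sigma_n-\epsilon>\phi$. By (5), the order-$n$ truncation is within $c\epsilon\le\phi$ of $\mathbf H^A$. So step 2 selects order $n$, and on $\mathcal G$,

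$$\|\mathbf H^R-H^\star-\mathbf L_T\|_\infty\le\|\Pi\boldsymbol\Delta-\mathbf L_T\|_\infty+c\,\mathbf g_2^2.$$

By Lemmas 4 and 5, the event $\mathcal G$ contributes at most $c\beta_\rho\beta_\tau$ to (2).

Off $\mathcal G$, comparison with $G=0$ in step 1 gives $\alpha\|\mathbf H^A\|_2^2\le\sum_t\|\mathbf y_t\|^2$. Also, $\|\mathbf H^R\|_\infty\le\phi+\sqrt T\|\mathbf H^A\|_2$. Thus $\|\mathbf H^R-H^\star-\mathbf L_T\|_\infty$ has $L^8$ norm at most $cT$. By Hölder's inequality, the complement of $\mathcal G$ contributes at most $cT^{1-18/8}\le c/T$. This proves (2), and the bound on $\mathcal E$ follows from the triangle inequality.

Finally, the coordinate of $\sqrt T\mathbf L_T$ along $F$ has variance $\|\Psi^{1/2}F^\sharp\|_\Phi^2$. This is positive by (13). It is at most $\|\Psi\|/\mu$, because $\|F^\sharp\|_\Phi=\|[FW^*]_{>0}\|_2\le\mu^{-1/2}$. Summing over $\mathcal F$ and using $\mu\|G\|_2^2\le\|G\|_\Phi^2\le\|\Phi\|_\infty\|G\|_2^2$ gives the bounds on $\mathcal V$. ∎

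## IV. Discussion

The term $p/T$ in (2) cannot be removed. At long horizons it is a deterministic bias, which can be computed. Define block Toeplitz operators by

$$(\bar M_y)_{i,i'}=\Psi\,\mathrm{Tr}\big((\Phi^{-1})_{i-i'}\big),\qquad (\bar M_z)_{i,i'}=\mathrm{Tr}(\Psi)\,(\Phi^{-1})_{i'-i},$$

and let $H^{\rm Bias}=\mathcal B(\bar M_y,\bar M_z)$, with $\mathcal B$ as in (3).

**Theorem 2.** *Fix $\phi\in(0,\sigma_n/2]$. Let the horizon be deterministic, with $p/\log T\to\infty$ and $p\log^4T/T\to0$. Then*

$$\mathbb E\Big\|\mathbf H^R-H^\star-\mathbf L_T-\frac pTH^{\rm Bias}\Big\|_\infty^2=o\Big(\frac{p^2}{T^2}\Big).\tag{16}$$

*For any fixed dimensions, $H^{\rm Bias}\ne0$ for Lebesgue-almost every closed loop that satisfies A1–A2 and has a controller in innovation form. Whenever $H^{\rm Bias}\ne0$,*

$$\mathcal E=(1+o(1))\Big(\frac{\mathcal V}T+\|H^{\rm Bias}\|_\Phi^2\,\frac{p^2}{T^2}\Big).\tag{17}$$

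*Proof.* Put $\gamma=p/T$. Both $\rho^p$ and $\tau^p$ decay faster than every power of $T$. By (2), $(\mathbf H^R-H^\star-\mathbf L_T)/\gamma$ is bounded in $L^4$. It therefore suffices to show that the norm in (16) is $o_P(\gamma)$. Equation (17) then follows from $\mathbb E\mathbf L_T=0$.

*1) Linear approximation of the VARX error.* The process $\mathbf w_t=W(q)\mathbf z_t$ is standard white noise. The variable $\mathbf e_t$ is a causal linear function of $\mathbf z$ and is orthogonal to its past. Hence $\mathbf e_t=\Theta\mathbf w_t$ for a constant matrix $\Theta$. Define

$$\boldsymbol\Upsilon_{k,l}=\frac1T\sum_{t=1}^T\mathbf w_{t-k}\mathbf w_{t-l}^\top-\mathbf 1_{k=l}I,\qquad \boldsymbol\Xi=\sum_{k=1}^p\Theta\boldsymbol\Upsilon_{0,k}z^{-k},\qquad \mathbf D'=[\boldsymbol\Xi W]_{\le p}.$$

For $k>p$, the $k$th coefficient of $\boldsymbol\Xi W$ has $L^2$ norm at most $c\tau^{k-p}/\sqrt T$.

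With $J=W^{-1}$, we have $\mathbf N_l=\sum_{i\ge0}\Theta\boldsymbol\Upsilon_{0,l+i}J_i^\top$. For $1\le l\le p$, the $l$th coefficient of $\boldsymbol\Xi W\Phi=\boldsymbol\Xi J^*$ is the same sum restricted to $i\le p-l$. Since $J_i$ decays geometrically,

$$\|[\mathbf D'\Phi-\mathbf N]_{\le p}\|_2=O_P(T^{-1/2}).$$

By (10) and Lemmas 3 and 4, $\|[\mathbf D\Phi-\mathbf N]_{\le p}\|_2=o_P(\sqrt\gamma)$. Now (11) gives

$$\|\mathbf D-\mathbf D'\|_2+\|\boldsymbol\Delta-\boldsymbol\Xi W\|_2=o_P(\sqrt\gamma).\tag{18}$$

Every coefficient of $\boldsymbol\Xi W$ has $L^2$ norm $O(T^{-1/2})$. So in Lemma 1 we have $\eta=o_P(\sqrt\gamma)$, while $\delta=O_P(\sqrt\gamma)$ and $\epsilon=o_P(1)$. The right side of (4) is $o_P(\gamma)$.

*2) A variance bound.* Entries of $\boldsymbol\Upsilon_{k,l}$ and $\boldsymbol\Upsilon_{k',l'}$ have variance at most $2/T$. They are uncorrelated unless their *lags* $|k-l|$ and $|k'-l'|$ agree.

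Each entry is a centered Gaussian quadratic form whose symmetric matrix has operator norm at most $1/T$ and Frobenius norm at most $T^{-1/2}$. The joint cumulant of four such forms is a sum of 48 traces of products of the four matrices, so it is $O(T^{-3})$.

Let $(\mathbf X_k)$ and $(\mathbf Y_k)$ be lists of at most $p$ entries, with no lag used more than twice in either list. Expanding in covariances and fourth cumulants gives

$$\mathrm{Var}\Big(\sum_k\mathbf X_k\mathbf Y_k\Big)\le c\Big(\frac p{T^2}+\frac{p^2}{T^3}\Big)=o(\gamma^2).\tag{19}$$

*3) The quadratic term.* By (19), uniformly in $m$,

$$\sum_k(\boldsymbol\Xi_{k+m})_{ab}(\boldsymbol\Xi_k)_{a'b'}=\gamma\,\Psi_{aa'}\mathbf 1_{b=b'}\mathbf 1_{m=0}+o(\gamma)\quad\text{in }L^2.$$

The coefficients of $W$ are summable. Together with (18), this gives, for each $m$,

$$\gamma^{-1}(\boldsymbol\Delta\boldsymbol\Delta^*)_m\to\Psi\,\mathrm{Tr}\big((\Phi^{-1})_m\big),\qquad \gamma^{-1}(\boldsymbol\Delta^*\boldsymbol\Delta)_m\to\mathrm{Tr}(\Psi)(\Phi^{-1})_m$$

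in probability.

Let $\mathbf E$ be the Hankel operator of $\boldsymbol\Delta$. The $(i,i')$ blocks of $\mathbf E\mathbf E^*$ and $\mathbf E^*\mathbf E$ differ from $(\boldsymbol\Delta\boldsymbol\Delta^*)_{i-i'}$ and $(\boldsymbol\Delta^*\boldsymbol\Delta)_{i'-i}$ by finitely many products of fixed coefficients of $\boldsymbol\Delta$. These are $o_P(\gamma)$ by step 1. After division by $\gamma$, the blocks therefore converge to those of $\bar M_y$ and $\bar M_z$.

All blocks are bounded by $\delta^2=O_P(\gamma)$, and $\mathcal B$ depends on them linearly with summable weights. Hence

$$\mathcal B(\mathbf E\mathbf E^*,\mathbf E^*\mathbf E)=\gamma H^{\rm Bias}+o_P(\gamma).$$

*4) The linear term.* By (15), every term of (14) except the second is $O_P(1/T)$. In the second term, we make three replacements.

- Replacing $[F^\sharp]_{\le p}$ by $F^\sharp$ costs $O_P(\tau^p)$.
- Replacing $\mathbf D$ by $\mathbf D'$ costs at most $c\|\mathbf D-\mathbf D'\|_2\,\mathbf g_3=o_P(\gamma)$.
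- Replacing $\mathbf D'$ by $\boldsymbol\Xi W$ costs $O_P(1/T)$, by Lemma 2 and the bound on its coefficients beyond lag $p$.

With $\tilde F=[FW^*]_{>0}$, what remains is

$$\langle\mathbf Q(\boldsymbol\Xi W),\tilde FW\rangle=\sum_{l\ge1}\mathrm{Tr}\Big(\Theta\sum_{k=1}^p\boldsymbol\Upsilon_{0,k}\boldsymbol\Upsilon_{k,l}\,\tilde F_l^\top\Big).$$

The two lags agree only when $l=2k$, so each inner sum has mean $O(1/T)$. Its variance obeys (19), uniformly in $l$. Since $\|\tilde F\|_1<\infty$, we get $\Pi\boldsymbol\Delta=\mathbf L_T+o_P(\gamma)$. Equation (4) now proves (16).

*5) The bias is almost never zero.* Almost every plant has a minimal predictor realization, which we use in (3). With the controller in innovation form, $\Phi^{-1}=W^*W$ for the explicit $W$ of Subsection II-B. The products in (3) are then built from inverses of Gramians and convergent matrix geometric series. These series solve linear Stein equations. So each coefficient of $H^{\rm Bias}$ is a single rational function of the plant matrices, the controller matrices, and $\Psi$. It suffices to find one admissible point at which it is nonzero.

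Take $\Psi=I$ and $D_2^F=I$, with all other controller matrices zero. Let the only nonzero entry of $H^\star$ be $\frac12z^{-n}$, from the first output to itself. The channels decouple, and $\Phi^{-1}$ has a single nonconstant entry, $|1-\frac12z^{-n}|^2$. Its coefficients at lags $\pm n$ are $-\frac12$.

In this channel, take $\mathcal O$ to be the inclusion of the first $n$ positions. Then $\mathsf R$ and $\mathcal C^+$ reverse these positions and multiply by two, while $P_y$ and $P_z$ delete them. Formula (3) gives $\dot B=0$ and $\dot C=0$. The only nonzero entry of $\dot A$ is $-2(1+n_y)$, in the lower left corner. Thus the corresponding entry of $H^{\rm Bias}$ is $-(1+n_y)z^{-2n}\ne0$. ∎

**Remark 1.** Step 4 shows that least squares contributes no bias of order $p/T$ along $\mathcal T$. The bias is created by the truncation, which responds to the total energy of the noise in the $p$ fitted lags.

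**Remark 2.** The bounds carry over to the system matrices when the predictor realization is minimal. The linear terms in (8) depend only on $\Pi\Delta$. Up to similarity, the estimates in step 3 of Algorithm 1 therefore have error $O_P(T^{-1/2}+\beta_\rho\beta_\tau)$.

**Remark 3.** The bound on $\mathcal V$ involves neither $\sigma_n$ nor the stability margin, but $c_0$ and $c$ depend on both. Theorem 1 is uniform in the horizon for a given closed loop. It does not give bounds that are uniform over lightly damped systems, which is the aim of [9]. We also do not claim that $\mathcal V$ attains the Cramér–Rao bound.

## V. Example

For first-order plants, the order of the error can be found throughout the range. Let all signals be scalar, let $C=1$, and let the feedback be static. Then $H^\star=h/(z-a)$, with $a=A-K$ and $h=[B\ K]$. Define

$$\chi=\frac{a\|h\|^2}{1-a^2}-K.$$

**Theorem 3.** *Suppose $a\ne0$ and $\chi\ne0$, and fix $\phi\in(0,\sigma_1/2]$. For deterministic horizons with $p\to\infty$ and $p\log^4T/T\to0$,*

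$$\mathcal E\asymp\frac1T+\frac{p^2}{T^2}+p^4a^{4p},$$

*where $\asymp$ denotes upper and lower bounds up to constants for large $T$. If also $p/\sqrt T\to\infty$, the pole of $\mathbf H^R$ is*

$$\hat{\mathbf a}=a+\Big(\frac{2(1-a^2)^2\chi}{\|h\|^2}+o_P(1)\Big)\frac pT.$$

*Proof.* By passing to subsequences, we may assume that $p/\log T\to\infty$ or that $p=O(\log T)$.

*1) Long horizons.* Here $U_i=\sqrt{1-a^2}\,a^i$, $V_i=U_ih^\top/\|h\|$, and $\sigma_1=\|h\|/(1-a^2)$. Up to a constant matrix,

$$\Psi\Phi^{-1}=([0\ 1]-H^\star)^*([0\ 1]-H^\star).$$

Both its trace and its quadratic form in the direction $h^\top/\|h\|$ have coefficients $\chi a^{|m|-1}$ at lags $m\ne0$.

We have $P_ySU=SU-aU$ and $P_zSV=SV-aV$. For a symmetric scalar Toeplitz operator $M$ with coefficients $M_m$,

$$(SU-aU)^*MU=\sum_mM_m\big(a^{|m-1|}-a^{|m|+1}\big)=(1-a^2)\sum_{m\ge1}M_ma^{m-1}.$$

So each of the two terms of $\dot A$ in (3) equals $\chi/\sigma_1^2$. In particular, $H^{\rm Bias}$ has a double pole and is nonzero. Theorem 2 gives both claims in this case, since the pole of a first-order system is a smooth function of its first two coefficients.

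*2) Short horizons.* Let $H^{OPT}$ be the finite horizon Kalman filter of [1], defined by $H^{OPT}(q)\mathbf z_t=\mathbb E[\mathbf y_t\mid\mathbf z_{t-p},\dots,\mathbf z_{t-1}]$. Put $\bar\Delta=H^{OPT}-H^\star$. Iterating $\mathbf x_{t+1}=a\mathbf x_t+h\mathbf z_t$ gives

$$[\bar\Delta]_{\le p}(q)\mathbf z_t=a^p\,\mathbb E[\mathbf x_{t-p}\mid\mathbf z_{t-p},\dots,\mathbf z_{t-1}].$$

The conditioning variables are linearly equivalent to $\mathbf v_{t-p+i}$ and

$$\tilde{\mathbf y}_i=\mathbf y_{t-p+i}-\sum_{l=1}^ia^{l-1}h\,\mathbf z_{t-p+i-l}=a^i\mathbf x_{t-p}+\mathbf e_{t-p+i},\qquad 0\le i<p.$$

The noises appearing here are independent of $\mathbf x_{t-p}$. The conditional mean is therefore $\kappa_p\sum_ia^i\tilde{\mathbf y}_i$, where $\kappa_p=(\Psi/\mathbb E\mathbf x_t^2+\sum_{i<p}a^{2i})^{-1}$ has a positive limit. Collecting coefficients gives

$$\bar\Delta_k=\kappa_pa^{2p-k}\Big([0\ 1]-\frac{a-a^{2k-1}}{1-a^2}h\Big)\quad(k\le p),\qquad \bar\Delta_k=-a^{k-1}h\quad(k>p).$$

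Elements of $\mathcal F$ have coefficients $O(k|a|^k)$, so $\|\Pi\bar\Delta\|_2=O(p^2a^{2p})$. The tangent vector with coefficients $F_k=ka^kh$ satisfies

$$\langle\bar\Delta,F\rangle=-\tfrac12\kappa_p\chi\,p^2a^{2p}+O(pa^{2p}).$$

Hence $\|\Pi\bar\Delta\|_2\asymp p^2a^{2p}$.

We now transfer this to the estimator. The following bounds are in $L^2$ on $\mathcal G$; its complement contributes $O(1/T)$, as in Subsection III-E. Since $[\bar\Delta\Phi]_{\le p}=0$, equations (9) and (11) and Lemma 2 give $\|\boldsymbol\Delta-\bar\Delta\|_2=O(p/\sqrt T)$. Also, (13) gives $\langle\bar\Delta\Phi,[F^\sharp]_{>p}\rangle=\langle\bar\Delta,F\rangle$.

The first term of (14) is thus $\langle\bar\Delta,F\rangle+O(p\tau^p/\sqrt T)$, and the others are $o(T^{-1/2})$ by (15). By (12), $\|\boldsymbol\Delta\|_2^2=O(p/T+a^{2p})$. Equation (5) now yields

$$\mathbf H^R-H^\star=\mathbf L_T+\Pi\bar\Delta+o(T^{-1/2})+O(a^{2p})\quad\text{in }L^2.$$

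Since $\mathbf L_T$ is centered and $p\to\infty$, we obtain $\mathcal E\asymp1/T+p^4a^{4p}$. The term $p^2/T^2$ is negligible in this case. ∎

For $p=\lceil\lambda\log T/\log(1/|a|)\rceil$, Theorem 3 shows that $\mathcal E=O(1/T)$ exactly when $\lambda>1/4$. The usual condition $\sqrt T|a|^p\to0$ requires $\lambda>1/2$. The formula for $\bar\Delta$ also shows that the finite horizon Kalman filter has excess error of order $a^{2p}$. So for $0<\lambda<1/2$, the reduced model predicts better, by a power of $T$, than the exact filter that the VARX stage estimates.

## VI. Conclusion

Balanced truncation projects the error of a VARX model onto the tangent space of the low-order systems and leaves a quadratic remainder. As a result, REDAR attains the parametric rate over a much wider range of horizons than earlier analyses allow, and its limit law is unaffected by selecting the horizon within that range. The upper end $\sqrt T$ is sharp for almost every closed loop with a controller in innovation form. We have proved the lower end sharp only for first-order plants. The behavior beyond horizons of order $T/\log^4T$ and the best dependence of the remainder on the stability margin remain open.

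## References

[1] B. Lee and A. Lamperski, "Non-asymptotic closed-loop system identification using autoregressive processes and Hankel model reduction," arXiv:1909.02192, 2019.

[2] L. Ljung and T. McKelvey, "Subspace identification from closed loop data," *Signal Processing*, vol. 52, 1996.

[3] A. Chiuso, "The role of vector autoregressive modeling in predictor-based subspace identification," *Automatica*, vol. 43, 2007.

[4] A. Dahlén and W. Scherrer, "The relation of the CCA subspace method to a balanced reduction of an autoregressive model," *J. Econometrics*, vol. 118, 2004.

[5] S. Oymak and N. Ozay, "Non-asymptotic identification of LTI systems from a single trajectory," *American Control Conference*, 2019.

[6] A. Tsiamis and G. J. Pappas, "Finite sample analysis of stochastic system identification," *IEEE Conference on Decision and Control*, 2019.

[7] S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar, "Logarithmic regret bound in partially observable linear dynamical systems," *NeurIPS*, 2020.

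[8] J. He, I. Ziemann, C. R. Rojas, S. J. Qin, and H. Hjalmarsson, "Finite sample analysis of open-loop subspace identification methods," arXiv:2501.16639.

[9] H. Lee, "Improved rates for prediction and identification of partially observed linear dynamical systems," arXiv:2011.10006.

[10] Z. Liu, D. Wang, and B. Mu, "Asymptotic properties of least-squares estimators for ARX(∞) models under relaxed noise moment conditions," arXiv:2612.44537.

[11] R. Lewis and G. C. Reinsel, "Prediction of multivariate time series by autoregressive model fitting," *J. Multivariate Analysis*, vol. 16, 1985.

[12] D. Bauer, M. Deistler, and W. Scherrer, "Consistency and asymptotic normality of some subspace algorithms for systems without observed inputs," *Automatica*, vol. 35, 1999.

[13] M. Galrinho, C. R. Rojas, and H. Hjalmarsson, "Parametric identification using weighted null-space fitting," *IEEE Trans. Automatic Control*, vol. 64, 2019.

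[14] G. M. Kuersteiner, "Automatic inference for infinite order vector autoregressions," *Econometric Theory*, vol. 21, 2005.

[15] B. Wahlberg, "Model reductions of high-order estimated models: the asymptotic ML approach," *Int. J. Control*, vol. 49, 1989.

[16] F. Tjärnström and L. Ljung, "$L_2$ model reduction and variance reduction," *Automatica*, vol. 38, 2002.

[17] U. Zulfiqar et al., "Balanced truncation via tangential interpolation," arXiv:2409.13358.

[18] V. Nekrutkin, "Perturbation expansions of signal subspaces for long signals," arXiv:1001.1051.

[19] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*. North-Holland, 1978.

[20] W. K. Newey, "The asymptotic variance of semiparametric estimators," *Econometrica*, vol. 62, 1994.

[21] M. D. Cattaneo, M. Jansson, and X. Ma, "Two-step estimation and inference with possibly many included covariates," *Review of Economic Studies*, vol. 86, 2019.

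[22] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
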